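\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\arn}{\mathcal{A}}
\newcommand{\states}{\mathbf{S}}
\newcommand{\actions}{\mathbf{A}}
\newcommand{\verd}{\mathcal{V}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cx}{\mathtt{x}}
\newcommand{\cy}{\mathtt{y}}
\DeclareMathOperator{\st}{st}

\title{Positional Stochastic Games without Blackwell-Optimal Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prefix-independent Borel objective is positional if both players have optimal deterministic memoryless strategies in all finite perfect information stochastic games. We construct such objectives from discount factors that are infinitely close to $1$ in an ordered algebra, provided the resulting set of winning Markov chains is Borel. When the algebra is commutative, Blackwell optimal strategies exist. In general they do not: for every Borel set $B\subseteq(0,1)$ there is a positional objective for which, in a fixed arena with probabilities rational in $t$, a fixed strategy is optimal exactly when $t\in B$. Consequently no Borel family with real parameters contains all positional objectives, even up to equivalence on finite arenas.
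\end{abstract}

\section{Introduction}

Discounting is the oldest way of proving that a stochastic game can be played optimally without memory. Shapley~\cite{shapley} showed that discounted games have optimal memoryless strategies, and these can be taken deterministic when the players move in turns. Blackwell~\cite{blackwell} added two facts, originally for one player: the optimal strategies stop changing once the discount factor is close enough to $1$, and they are then optimal for the mean payoff. Following de Alfaro, Henzinger and Majumdar~\cite{ahm}, Gimbert and Zielonka~\cite{gz10} let several discount factors tend to $1$ at different speeds. In the limit they obtained priority mean-payoff games, which include parity games and mean-payoff games, and they proved that both facts remain true.

Call a payoff \emph{positional} if both players have optimal deterministic memoryless strategies in every finite arena. How much of this picture holds for positional payoffs in general? There are three natural questions.
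\begin{itemize}
\item Which positional payoffs inherit optimal strategies from discounted games?
\item A discount factor is a particular transition probability. If the transition probabilities are rational functions of $t$, must optimal strategies stabilize as $t$ tends to $1$?
\item Can all positional payoffs be described, as priority mean payoffs are, by a formula with real parameters?
\end{itemize}

In some settings positional payoffs are known to be very rigid. On infinite deterministic arenas the only prefix-independent positional winning conditions are parity conditions~\cite{cn}. Kozachinskiy~\cite{koz-cont} proved that a continuous payoff which is positional in finite Markov decision processes is multi-discounted. On finite deterministic arenas there is more variety: every totally ordered group defines a positional energy condition~\cite{koz-groups}. Even there, memoryless strategies produce only countably many plays, so one real number can encode a winning condition on all of them.

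For finite stochastic arenas less is known. Prefix-independent submixing payoffs give optimal deterministic memoryless strategies to the maximizing player~\cite{gimbert07,gk}. The two-player problem reduces to the one-player problem~\cite{gz16}, and Bouyer et al.~\cite{borv} characterize the latter by monotony and selectivity conditions on the preferences of the player. These results help to check that a given payoff is positional, but they do not tell us how large the class is.

We answer the three questions for prefix-independent payoffs, on finite arenas whose transitions carry colours from a finite set. The answer to the first is that the class found in~\cite{gz10} is complete: up to equivalence, only priority mean payoffs inherit optimal strategies from discounted games (Theorem~\ref{th:scalar}).

To go further we turn to objectives, that is, prefix-independent Borel winning conditions. We determine exactly which sets of Markov chains can be the chains won under a positional objective (Theorem~\ref{th:criterion}). We then take discount factors in an ordered algebra, infinitely close to $1$ but on either side of it, and declare a chain winning if their expected product along an excursion exceeds $1$. Whenever this set of chains is Borel, it comes from a positional objective (Theorem~\ref{th:algebra}). For commutative algebras optimal strategies stabilize, as in Blackwell's theorem (Theorem~\ref{th:commutative}).

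Our main result, Theorem~\ref{th:main}, shows that without commutativity they can behave arbitrarily. There is a fixed arena with eleven states, six colours and a single binary choice, whose probabilities are rational functions of $t$. For \emph{every} Borel set $B\subseteq(0,1)$ there is a positional objective for which the correct choice in this arena is ``left'' if $t\in B$ and ``right'' otherwise.

This matters for three reasons. First, Blackwell optimality is not a consequence of positional determinacy, even for winning conditions. Second, it is asked in~\cite{gz10} whether optimal strategies survive the replacement of transition probabilities by nearby rational numbers. For general positional objectives they need not, since the optimal move can depend on whether $t$ is rational. Third, an exact classification by real parameters is impossible: no Borel family, and no level of the Borel hierarchy, contains all positional objectives up to equivalence.

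The scope of these results has two limits. In our examples the irregular behaviour is confined to chains on which a certain mean payoff vanishes, so they do not rule out a description valid for almost all transition probabilities. We also do not claim that every positional objective comes from an ordered algebra.

Section~\ref{sec:games} contains the definitions and Section~\ref{sec:discounted} treats real discount factors. The criterion for positional objectives is proved in Section~\ref{sec:criterion} and applied to ordered algebras in Section~\ref{sec:algebra}. Section~\ref{sec:main} proves the main result, and the last section draws its consequences.

\section{Stochastic Games with Perfect Information}
\label{sec:games}

\paragraph{Notation.}
For a finite set $X$ we write $\mathcal D(X)$ for the set of probability distributions on $X$. The letter $C$ always denotes a finite set of colours.

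\subsection{Games and Arenas}

An \emph{arena} $\arn$ has a finite set $\states$ of states, each owned by player Max or by player Min, and a finite non-empty set $\actions(s)$ of actions for each state $s$. When the owner of $s$ selects $a\in\actions(s)$, the play moves to $s'$ with probability $\delta(s,a,s')$ and emits a colour $\gamma(s,a,s')\in C$. The triples $(s,a,s')$ of positive probability are the \emph{transitions}. This is the model of~\cite{gz16}.

An arena is a \emph{one-player arena} if one player owns all states, and it is \emph{strongly connected} if its graph of transitions is. A \emph{Markov chain} is an arena with one action in each state. It is \emph{irreducible} if it is strongly connected.

States and actions are named by integers. The arenas with a given coloured graph of transitions form a Borel subset of a Euclidean space, and there are countably many such graphs. Thus we can speak of Borel sets of arenas.

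\subsection{Payoffs}

The \emph{trace} of a play is the sequence of colours that it emits. A \emph{payoff} is a bounded Borel mapping $u:C^\omega\to\RR$. Player Max maximizes the expected payoff of the trace and player Min minimizes it. A payoff is \emph{prefix-independent} if $u(cx)=u(x)$ for all $c\in C$ and $x\in C^\omega$. An \emph{objective} is a set $W\subseteq C^\omega$ whose indicator function is a prefix-independent payoff.

Let $u$ be prefix-independent and let $M$ be an irreducible chain. The expectation of $u$ is a harmonic function of the initial state, hence a constant $u(M)$. By L\'evy's zero-one law, $u=u(M)$ almost surely. In particular an objective has probability $0$ or $1$ in $M$. The \emph{verdict} of an objective is the set of irreducible chains in which it has probability $1$.

Two payoffs are \emph{equivalent} if they have the same expectation in every Markov chain, from every state. For prefix-independent payoffs it suffices to check this on irreducible chains.

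\subsection{Optimal strategies}

A \emph{strategy} assigns a distribution on the available actions to each finite play ending in a state of its player. It is \emph{deterministic memoryless} if it selects one fixed action in each such state. Strategies $\sigma^\sharp$ of Max and $\tau^\sharp$ of Min are \emph{optimal} if
\begin{equation}\label{eq:saddle}
\mathbb E_s^{\sigma,\tau^\sharp}[u]\le \mathbb E_s^{\sigma^\sharp,\tau^\sharp}[u]\le \mathbb E_s^{\sigma^\sharp,\tau}[u]
\end{equation}
for all states $s$ and all strategies $\sigma,\tau$. A payoff or an objective is \emph{positional} if optimal deterministic memoryless strategies exist for both players in every arena.

\begin{theorem}[Gimbert and Zielonka~\cite{gz16}]\label{th:transfer}
If optimal deterministic memoryless strategies exist for a payoff in all one-player arenas, those of Max and those of Min, then the payoff is positional.
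\end{theorem}

Fixing a deterministic memoryless strategy of one player leaves a one-player arena. Therefore, for a positional payoff and deterministic memoryless $\sigma^\sharp,\tau^\sharp$, it is enough to verify \eqref{eq:saddle} for deterministic memoryless $\sigma,\tau$. In particular, equivalent positional payoffs have the same values and the same optimal deterministic memoryless strategies in every arena.

\subsection{Blackwell optimality}

A \emph{rational parametrization} is a family of arenas $\arn_t$, $t\in(1-\varepsilon,1)$, that differ only in their transition probabilities, these being rational functions of $t$. Deterministic memoryless strategies are \emph{Blackwell optimal} if they are optimal in $\arn_t$ for all $t$ sufficiently close to $1$.

A discounted game can be viewed as a mean-payoff game in which the discount factors are the probabilities of not yet moving to an absorbing state~\cite[Section~3.1]{gz10}. Thus Blackwell optimality in the sense of~\cite{blackwell,gz10} is a special case of this notion.

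\section{Discounted Games}
\label{sec:discounted}

Mappings $\lambda:C\to[0,1)$ and $r:C\to\RR$ define the \emph{discounted payoff}
\[
U(c_0c_1\ldots)=\sum_{i\ge0}\lambda(c_0)\cdots\lambda(c_{i-1})\,(1-\lambda(c_i))\,r(c_i).
\]
A \emph{priority mean payoff} is given by rewards $r(c)$, weights $w(c)>0$ and positive integer priorities $\pi(c)$. To evaluate a trace, keep only the colours having the least priority that occurs infinitely often, and take the upper limit of the $w$-weighted averages of their rewards. On an irreducible chain with colour frequencies $f_c$ the result is
\begin{equation}\label{eq:pmp}
\frac{\sum_{\pi(c)=p}f_c\,w(c)\,r(c)}{\sum_{\pi(c)=p}f_c\,w(c)},
\qquad p=\min\{\pi(c):f_c>0\}.
\end{equation}

The following theorem is a converse to the main result of~\cite{gz10}. It explains why real discount factors cannot produce new examples.

\begin{theorem}\label{th:scalar}
For a positional prefix-independent payoff $u$ the following are equivalent.
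\begin{enumerate}[(a)]
\item For each arena there is a discounted payoff whose optimal deterministic memoryless strategies in that arena are all optimal for $u$.
\item The payoff $u$ is equivalent to a priority mean payoff.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b) and put $\lambda_t(c)=1-w(c)(1-t)^{\pi(c)}$. By~\cite[Lemma~7]{gz10}, in each Markov chain the expected discounted payoff tends to the expected priority mean payoff as $t\uparrow1$. (That lemma has labels on states, so we apply it to the chain of transitions.) If a pair of deterministic memoryless strategies is optimal for values of $t$ arbitrarily close to $1$, passing to the limit in \eqref{eq:saddle} shows that it is optimal for $u$. There are finitely many pairs, so (a) follows.

Assume (a). Call \emph{source} the law of the trace of a Markov chain started in some state, and write $u(\mu)$ for the expectation of $u$ under a source $\mu$. Sources are closed under finite mixtures. If $u$ is constant on sources then (b) holds. Otherwise, after an increasing affine change of $u$, there are sources with $u(\mu^0)=0$ and $u(\mu^1)=1$.

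Take finitely many pairs of sources with $u(\nu_j)<u(\nu'_j)$. Form an arena having, for each $j$, a state in which Max chooses once and for all between $\nu_j$ and $\nu'_j$. The discounted payoff $U$ given by (a) satisfies $U(\nu_j)<U(\nu_j')$ for all $j$. Now a strict inequality between $u(\mu)$ and $z\,u(\mu^1)+(1-z)\,u(\mu^0)$ becomes a comparison of two mixtures when the terms with negative coefficients are moved to the other side. We use these comparisons with $z=u(\mu)\pm\varepsilon$, together with $u(\mu^0)<u(\mu^1)$, and we change the rewards affinely so that $U(\mu^0)=0$ and $U(\mu^1)=1$. Then $U$ is within $\varepsilon$ of $u$ on any prescribed finite set of sources.

Hence there is a net of discounted payoffs $U_i$, with data $\lambda_i,r_i$, that converges to $u$ on every source. In particular $r_i(c)=U_i(c^\omega)$ tends to $r(c):=u(c^\omega)$. On a subnet all ratios $(1-\lambda_i(c'))/(1-\lambda_i(c))$ converge in $[0,\infty]$. Choose priorities so that $\pi(c)<\pi(c')$ exactly when this limit is $0$, and weights so that the limit is $w(c')/w(c)$ when $\pi(c)=\pi(c')$.

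Let $M$ be an irreducible chain started from its stationary distribution, and let $\mu_c$ be the law of the rest of the trace given that the first colour is $c$. Deleting the first colour does not change the law of the trace, so
\[
\sum_c f_c\,(1-\lambda_i(c))\,\bigl(r_i(c)-U_i(\mu_c)\bigr)=0 .
\]
Divide by $1-\lambda_i(c_0)$, where $c_0$ has the least priority among the colours of $M$. Since $U_i(\mu_c)$ tends to $u(M)$, in the limit we find that $u(M)$ is given by \eqref{eq:pmp}.
\end{proof}

\section{Verdicts of positional objectives}
\label{sec:criterion}

The objectives that we need are much easier to describe on Markov chains than on individual traces. This section shows when such a description is sufficient. Unless a player is named, we disregard the owners of states and let a single strategy choose all actions.

Select one action in each state of an arena. The recurrent classes of the resulting chain are irreducible chains, and we call them \emph{classes} of the arena. Given a set $\verd$ of irreducible chains, a strongly connected arena is \emph{winning} if all its classes belong to $\verd$, and \emph{losing} if none does.

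Two arenas are \emph{confusable} if their traces have the same law for some choice of initial distributions and strategies. These strategies may use randomization and infinite memory. Comparisons of this kind were studied algorithmically by Fijalkow, Kiefer and Shirmohammadi~\cite{fks}.

\begin{theorem}\label{th:criterion}
A set $\verd$ of irreducible chains is the verdict of a positional objective if and only if $\verd$ is Borel and no winning arena is confusable with a losing arena.
\end{theorem}

The proof relies on frequencies of finite words. Let $L_k(\arn)\subseteq\mathcal D(C^k)$ be the set of all possible laws of the first $k$ colours in $\arn$. By Kuhn's theorem~\cite{kuhn}, strategies induce the same laws as mixtures of deterministic strategies. So $L_k(\arn)$ is the convex hull of finitely many points, which depend polynomially on the transition probabilities.

A sequence $x\in C^\omega$ is \emph{typical} for $\arn$ if, for every $k$, the distance from $L_k(\arn)$ to the empirical distribution of the first $n$ factors of length $k$ of $x$ tends to $0$ as $n\to\infty$. This property is prefix-independent. An \emph{end component} of $\arn$ is a strongly connected arena obtained by keeping some states and some of their actions, with all transitions of these actions.

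\begin{lemma}\label{lem:typical}
\begin{enumerate}[(1)]
\item If some sequence is typical for two arenas then they are confusable.
\item Under any strategy, almost every play eventually stays in an end component, visits all its states, and has a trace typical for it.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The compact sets $L_k(\arn)$ and $L_k(\arn')$ are at distance $0$, so they meet for every $k$. The choices of an initial distribution and a strategy in both arenas form a compact product space. Those for which the first $k$ colours have equal laws form a decreasing sequence of non-empty closed sets. Any point of the intersection shows that the arenas are confusable.

(2) We first show that the trace $c_0c_1\ldots$ is almost surely typical for the whole arena $\arn$. Let $\nu_i\in L_k(\arn)$ be the conditional law of $c_i\ldots c_{i+k-1}$ given the first $i$ transitions. Subtract $\nu_i$ from the point mass at $c_i\ldots c_{i+k-1}$. Along each residue class of $i$ modulo $k$ we obtain bounded martingale differences, whose averages tend to $0$ almost surely. The averages of the $\nu_i$ lie in $L_k(\arn)$ by convexity, which proves the assertion.

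It is classical that the state-action pairs used infinitely often almost surely form an end component~\cite{dealfaro}. Fix an end component $\mathcal X$ and a finite play ending in it. From there on, modify the strategy by replacing each action outside $\mathcal X$ with an action of $\mathcal X$. This cannot decrease the probability of a set of plays that stay in $\mathcal X$. By the previous paragraph, applied to $\mathcal X$, almost all such plays have a trace typical for $\mathcal X$. There are countably many choices of $\mathcal X$ and of the finite play, so (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
Suppose that $\verd$ is the verdict of a positional objective $W$. The probability of a Borel set is a Borel function of the chain, so $\verd$ is Borel. Give all states of a winning arena to Min. Under each deterministic memoryless strategy $W$ has probability $1$. Since $W$ is positional, the same is true under every strategy. Symmetrically, $W$ has probability $0$ under every strategy in a losing arena. Hence the two arenas are not confusable.

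Conversely, let $X_+$ be the set of sequences typical for some winning arena, and $X_-$ the set of those typical for some losing arena. These sets are prefix-independent, and they are disjoint by Lemma~\ref{lem:typical}(1). Since $\verd$ is Borel, so are the sets of winning arenas and of losing arenas. The relation ``$x$ is typical for $\arn$'' is Borel too. Thus $X_+$ and $X_-$ are analytic. By Lusin's separation theorem~\cite[Theorem~14.7]{kechris} there is a Borel set $W_0$ containing $X_+$ and disjoint from $X_-$. Put
\[
W=\{c_0c_1\ldots\ :\ c_ic_{i+1}\ldots\in W_0\text{ for all large }i\}.
\]
This is an objective containing $X_+$ and disjoint from $X_-$. An irreducible chain is itself a winning or a losing arena, so the verdict of $W$ is $\verd$ by Lemma~\ref{lem:typical}(2).

Consider a one-player arena of Max. Let $K_1,\ldots,K_m$ be its classes that belong to $\verd$, and let $G$ be the union of their state sets. An end component disjoint from $G$ is losing. By Lemma~\ref{lem:typical}(2), under any strategy the probability of $W$ is therefore at most the probability of reaching $G$.

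Outside $G$, let Max follow a deterministic memoryless strategy that maximizes the probability of reaching $G$ from all states. In a state of $G$, let him use the action of the first class $K_i$ containing that state. Then the play never leaves a union $K_1\cup\dots\cup K_i$ after entering it. From $K_i$ it almost surely enters an earlier class, unless $K_i$ is disjoint from the earlier classes, in which case it follows $K_i$ forever. So $W$ has probability $1$ from every state of $G$, and this strategy is optimal.

The argument for Min is symmetric, and Theorem~\ref{th:transfer} shows that $W$ is positional.
\end{proof}

\section{Discount factors in an ordered algebra}
\label{sec:algebra}

\subsection{Discount algebras}

\begin{definition}
A \emph{discount algebra} is an associative real algebra $R$ with unit, of the form $R=\RR\oplus\mm$ with $\mm$ a two-sided ideal, together with a total order making $R$ an ordered real vector space. We require that the set $\Gamma=1+\mm$ satisfies:
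\begin{enumerate}
\item[(D1)] every element of $\Gamma$ is invertible;
\item[(D2)] if $g\in\Gamma$ and $v>0$ then $gv>0$ and $vg>0$.
\end{enumerate}
\end{definition}

The set $\Gamma$ is a group and is convex. We call the component of an element in $\RR$ its \emph{real part}. By (D2), multiplication on either side by an element with positive real part preserves strict inequalities. Applying (D2) to $g=1\pm m/\varepsilon$ gives
\begin{equation}\label{eq:small}
|mv|\le\varepsilon|v|\qquad\text{for all $m\in\mm$, $v\in R$ and real $\varepsilon>0$.}
\end{equation}
In this sense the elements of $\Gamma$ are infinitely close to $1$.

The basic example is the algebra $O$ of real rational functions of a variable $\theta$ that have no pole at $0$. It is ordered by the sign for small $\theta>0$, and $\mm$ consists of the functions vanishing at $0$. With $\theta=1-t$, the rational discount parametrizations of~\cite{gz10} take their values in this $\Gamma$.

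Fix a discount algebra and a mapping $\lambda:C\to\Gamma$. For an arena and a mapping $h:\states\to R$ put
\[
\Lambda_{s,a}h=\sum_{s'}\delta(s,a,s')\,\lambda(\gamma(s,a,s'))\,h(s').
\]
In a Markov chain this defines a matrix $\Lambda$ over $R$ whose real part is the transition matrix $P$. We write $\Lambda_T$ and $P_T$ for the restrictions to a set $T$ of states.

\begin{lemma}\label{lem:inverse}
Suppose that a Markov chain leaves $T$ almost surely from each state of $T$. Then $I-\Lambda_T$ is invertible. The entry $[s,s']$ of its inverse has positive real part if $s'$ is reachable from $s$ inside $T$, in particular if $s'=s$. Otherwise this entry is $0$.
\end{lemma}

\begin{proof}
The real matrix $I-P_T$ has inverse $\sum_nP_T^n$. The product of $I-\Lambda_T$ with this inverse is congruent to $I$ modulo $\mm$. Gaussian elimination inverts it, all pivots being in $\Gamma$. The real part of $(I-\Lambda_T)^{-1}$ is $\sum_nP_T^n$, which gives the assertion about reachable states. Finally, the states reachable from $s$ and the remaining ones split $I-\Lambda_T$ into a block triangular form. The diagonal blocks are invertible by the same argument, so the inverse has the same zero block.
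\end{proof}

Let $M$ be an irreducible chain, $s$ a state and $T=\states\setminus\{s\}$. By Lemma~\ref{lem:inverse} there is a unique $h_s:\states\to R$ with $h_s(s)=1$ and $\Lambda h_s=h_s$ on $T$. Its real part is the constant $1$, so its values lie in $\Gamma$. We put
\[
\ell_s(M)=(\Lambda h_s)(s).
\]
This plays the role of the expected product of the discount factors between two visits to $s$.

Define a row vector $n$ by $n(s)=1$ and $n_T=\Lambda[s,T](I-\Lambda_T)^{-1}$. The real part of $n(s')$ is the expected number of visits to $s'$ during an excursion from $s$, so it is positive. The vector $n\Lambda-n$ vanishes on $T$. Multiplying it by $h_s$ shows that its entry at $s$ is $\ell_s(M)-1$. Hence, for every $h:\states\to R$,
\begin{equation}\label{eq:excursion}
(\ell_s(M)-1)\,h(s)=\sum_{s'}n(s')\,(\Lambda h-h)(s').
\end{equation}
In particular, suppose that $h$ has values in $\Gamma$ and $\Lambda h-h$ vanishes outside one state. Then $\ell_s(M)-1$ has the sign of $\Lambda h-h$ in that state. Taking $h=h_{s'}$ we see that this sign does not depend on $s$. We define
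\[
\verd_\lambda=\{M:\ \ell_s(M)>1\}.
\]

For example, let $\mm=\RR^d$ with $\mm^2=0$ and the lexicographic order. Formula \eqref{eq:excursion} with $h=1$ shows that $M\in\verd_\lambda$ if and only if the mean of the vectors $\lambda(c)-1$ in $M$ is lexicographically positive. Give each priority $p$, in increasing order, two coordinates. On colours of priority $p$ let them be $w(c)(r(c)-z)$ and $-1$, and on other colours let them be $0$. Then $\verd_\lambda$ consists of the chains whose priority mean payoff exceeds $z$.

\subsection{Existence of optimal deterministic memoryless strategies}

\begin{theorem}\label{th:algebra}
Let $R$ be a discount algebra and $\lambda:C\to\Gamma$. If $\verd_\lambda$ is Borel, then it is the verdict of a positional objective.
\end{theorem}

The idea of comparing a product of non-commuting labels with $1$ comes from Kozachinskiy's deterministic games over ordered groups~\cite{koz-groups}. Here the products must also be averaged, and an expectation in $R$ has no evident meaning for a strategy with infinite memory. Theorem~\ref{th:criterion} lets us work with one step at a time. We first obtain potentials by Howard's strategy improvement~\cite{howard}. The words winning and losing now refer to $\verd_\lambda$.

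\begin{lemma}\label{lem:potential}
In a losing arena there is $h:\states\to\Gamma$ such that $\Lambda_{s,a}h\le h(s)$ for all $s$ and $a\in\actions(s)$. In a winning arena there is $h:\states\to\Gamma$ such that $\Lambda_{s,a}h\ge h(s)$ for all $s$ and $a\in\actions(s)$.
\end{lemma}

\begin{proof}
Consider a losing arena, fix a state $s_0$ and let $T=\states\setminus\{s_0\}$. Call a selection $\sigma$ of one action in each state of $T$ \emph{proper} if it leads to $s_0$ almost surely. Proper selections exist because the arena is strongly connected. By Lemma~\ref{lem:inverse}, each of them determines $h^\sigma:\states\to\Gamma$ with $h^\sigma(s_0)=1$ and $\Lambda_{s,\sigma(s)}h^\sigma=h^\sigma(s)$ on $T$.

Suppose that $\Lambda_{s,a}h^\sigma>h^\sigma(s)$ for some $s\in T$, and let $\sigma'$ be obtained by switching to $a$ in $s$. If $\sigma'$ were not proper, it would have a recurrent class inside $T$, necessarily containing $s$. By \eqref{eq:excursion}, applied to $h^\sigma$, this class would belong to $\verd_\lambda$. So $\sigma'$ is proper. If $\Lambda'$ denotes its matrix, then on $T$ we have
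\[
h^{\sigma'}-h^\sigma=(I-\Lambda'_T)^{-1}(\Lambda'h^\sigma-h^\sigma).
\]
By Lemma~\ref{lem:inverse} this vector is non-negative, and it is positive at $s$. Thus successive switches never return to an earlier selection. They end with a proper $\sigma$ for which the required inequalities hold on $T$. Each action $a$ of $s_0$, together with $\sigma$, gives a class $K$ containing $s_0$, and $\Lambda_{s_0,a}h^\sigma=\ell_{s_0}(K)\le1$.

For a winning arena reverse the inequalities. An improper switch would now create a class with $\ell_s<1$, which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algebra}]
By Theorem~\ref{th:criterion} it suffices to derive a contradiction from the assumption that a winning arena $\arn$ and a losing arena $\arn'$ are confusable.

Let $z=(\beta,\beta')\in\mathcal D(\states)\times\mathcal D(\states')$. A \emph{step} from $z$ is a choice of a distribution on actions in each state of both arenas such that, starting from $\beta$ and from $\beta'$, the first colour has the same law $p$. For $p(c)>0$ let $z_c=(\beta_c,\beta'_c)$ be the pair of conditional laws of the next state given the colour $c$. Call a non-empty compact set $Z$ of pairs \emph{invariant} if each $z\in Z$ has a step with all $z_c$ in $Z$.

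The pairs of initial distributions from which some strategies give equal laws of the trace form a non-empty compact set. This set is invariant. Indeed, after conditioning on the first colour the two laws are still equal, and by Kuhn's theorem they are produced by strategies starting from $\beta_c$ and $\beta'_c$. Among all invariant sets choose $Z$ whose affine hull has the smallest dimension, and fix a suitable step for each $z\in Z$.

Let $h$ and $h'$ be the potentials given by Lemma~\ref{lem:potential} for $\arn$ and $\arn'$. Write $\beta h=\sum_s\beta(s)h(s)$, an element of $\Gamma$, and consider the affine mapping
\[
\Delta(\beta,\beta')=\beta h-\beta'h'.
\]
Multiplying $h'$ on the right by an element of $\Gamma$ preserves its inequalities. Since $\Gamma$ is a group, we may assume that $\Delta(z^0)=0$ for some $z^0\in Z$.

Let $q(s,a)$ and $q'(s,a)$ be the probabilities with which the step from $z\in Z$ uses the pair $(s,a)$ in the two arenas. Then
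\begin{equation}\label{eq:drift}
\begin{split}
\sum_cp(c)\lambda(c)\Delta(z_c)-\Delta(z)
&=\sum_{s,a}q(s,a)\bigl(\Lambda_{s,a}h-h(s)\bigr)\\
&\quad+\sum_{s,a}q'(s,a)\bigl(h'(s)-\Lambda_{s,a}h'\bigr),
\end{split}
\end{equation}
and every term on the right is non-negative.

We claim that $\Delta$ vanishes on $Z$. Otherwise $\Delta(Z)$ spans a non-zero finite-dimensional subspace $F$ of $R$. Let $v\in F$ be the largest of the absolute values of the elements of a basis of $F$. The elements $x\in R$ with $|x|\le Nv$ for some real $N$ form a subspace containing $F$. On this subspace
\[
\st(x)=\sup\{y\in\RR:\ yv\le x\}
\]
is a monotone linear functional with $\st(v)=1$. By \eqref{eq:small} the subspace is closed under left multiplication by $\Gamma$, and $\st(gx)=\st(x)$ for $g\in\Gamma$.

The real function $f=\st\circ\Delta$ is affine on the affine hull of $Z$. It is not constant on $Z$, because $f(z^0)=0$ and $\Delta(Z)$ spans $F$. By \eqref{eq:drift},
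\[
f(z)\le\sum_cp(c)f(z_c)\qquad\text{for all }z\in Z.
\]
So the points of $Z$ where $f$ is maximal form an invariant set. Its affine hull has smaller dimension, contrary to the choice of $Z$. This proves the claim.

Now \eqref{eq:drift} gives $\Lambda_{s,a}h=h(s)$ for every pair $(s,a)$ of $\arn$ used with positive probability from some $z\in Z$. Every successor state of such a pair lies in the support of some $\beta_c$ with $z_c\in Z$, so it occurs in such a pair as well. Selecting one such action in each of these states, we find a class of $\arn$ on which $\Lambda h=h$. By \eqref{eq:excursion} this class has $\ell_s=1$. It does not belong to $\verd_\lambda$, although $\arn$ is winning.
\end{proof}

\subsection{Commuting discount factors}

\begin{theorem}\label{th:commutative}
If the discount algebra is commutative, then $\verd_\lambda$ is the verdict of a positional objective, and for this objective every rational parametrization has Blackwell optimal strategies.
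\end{theorem}

\begin{proof}
With $T=\states\setminus\{s\}$, the Schur complement formula gives
\[
\det(I-\Lambda)=(1-\ell_s(M))\det(I-\Lambda_T),
\]
and the last factor has positive real part. Hence $M\in\verd_\lambda$ if and only if $\det(I-\Lambda)<0$. For a fixed coloured graph this determinant is a polynomial in the transition probabilities, with coefficients in a finite-dimensional subspace of $R$. A finite-dimensional totally ordered real vector space is ordered lexicographically in a suitable basis. Thus on each graph $\verd_\lambda$ is semi-algebraic, and Theorem~\ref{th:algebra} applies.

The rest is Blackwell's argument. For $t$ close to $1$ the graph of $\arn_t$ is constant, and so is the membership of each of its classes in $\verd_\lambda$. The probability of winning under a pair of deterministic memoryless strategies is then a rational function of $t$. The comparisons between these finitely many functions stop changing as $t\uparrow1$.
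\end{proof}

\section{From Borel sets to positional objectives}
\label{sec:main}

\subsection{The arena}

We use the six colours $\oplus,\ominus,\cx,\bar\cx,\cy,\bar\cy$. For colours $c,c'$ and $t\in(0,1)$, the \emph{gadget} $G_t(c,c')$ has an entry $s_1$, two further states $s_2,s_3$, and the following transitions.
\[
\begin{array}{c|c|c|c}
\text{from}&\text{probability}&\text{colour}&\text{to}\\ \hline
s_1& t/(1+t)&\ominus&s_1\\
s_1& 1/(1+t)&c&s_2\\
s_2& t&\oplus&s_3\\
s_2& 1-t&c'&\text{exit}\\
s_3& 1&c'&\text{exit}
\end{array}
\]
Let $M_t^+$ be the chain made of $G_t(\cy,\bar\cx)$ and $G_t(\bar\cy,\cx)$, the exit of each gadget being the entry of the other. Let $M_t^-$ be the same chain with $\cy$ and $\bar\cy$ exchanged. In both chains denote the entry of the first gadget by $s_0$.

The arena $\arn_t$ is obtained by identifying the two copies of $s_0$. In this state Max chooses between the action ``left'', taken from $M_t^+$, and the action ``right'', taken from $M_t^-$. There are eleven states and no other choice.

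\begin{theorem}\label{th:main}
For every Borel set $B\subseteq(0,1)$ there is a positional objective $W_B$ over the six colours with the following properties.
\begin{enumerate}[(a)]
\item If $t\in B$, then in $\arn_t$ always playing ``left'' wins with probability $1$ and always playing ``right'' wins with probability $0$. If $t\in(0,1)\setminus B$, the two probabilities are exchanged.
\item In an irreducible chain where $\oplus$ and $\ominus$ have different frequencies, $W_B$ has probability $1$ exactly when $\oplus$ is the more frequent.
\item On chains with algebraic transition probabilities, the verdict of $W_B$ depends only on the set of algebraic numbers in $B$.
\end{enumerate}
\end{theorem}

Finding some objective with property (a) is easy, since $t$ can be read off almost every trace. The content of the theorem is that the objective can be positional in \emph{all} arenas, including those in which the players combine gadgets with many different parameters.

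\subsection{The algebra}

We take triangular matrices and keep only one linear functional of their corner entry. This device goes back to Hall's construction of uncountably many soluble groups~\cite{hall}.

Let $\widetilde R$ be the algebra of matrices
\[
\begin{pmatrix}\rho(0)&\alpha&\zeta\\0&\rho&\beta\\0&0&\rho(0)\end{pmatrix},
\qquad \rho,\alpha,\beta,\zeta\in O .
\]
Let $\varphi:O\to\RR$ be any non-zero $\RR$-linear functional. In a product the corner entry $\zeta$ is multiplied only by real numbers. Therefore the matrices with $\rho=\alpha=\beta=0$ and $\varphi(\zeta)=0$ form a two-sided ideal. Let $R_\varphi$ be the quotient. Its elements are the quadruples $(\rho,\alpha,\beta,z)$, where $z=\varphi(\zeta)$, and
\begin{multline*}
(\rho,\alpha,\beta,z)(\rho',\alpha',\beta',z')=\\
\bigl(\rho\rho',\ \rho(0)\alpha'+\alpha\rho',\ \rho\beta'+\beta\rho'(0),\ \rho(0)z'+\varphi(\alpha\beta')+z\rho'(0)\bigr).
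\end{multline*}
We order the quadruples lexicographically, and we define $\mm$ by $\rho(0)=0$.

\begin{lemma}\label{lem:rphi}
For every such $\varphi$, the algebra $R_\varphi$ is a discount algebra.
\end{lemma}

\begin{proof}
Let $g=(\rho,\alpha,\beta,z)$ with $\rho(0)=1$. Then $\rho$ is positive and invertible in $O$. A matrix representing $g$ has an inverse in $\widetilde R$, which proves (D1).

Let $v=(\rho',\alpha',\beta',z')>0$. If $\rho'\ne0$, the first coordinate of $gv$ and of $vg$ is $\rho\rho'>0$. If $\rho'=0$, then
\[
gv=\bigl(0,\alpha',\rho\beta',z'+\varphi(\alpha\beta')\bigr),\qquad
vg=\bigl(0,\alpha'\rho,\beta',z'+\varphi(\alpha'\beta)\bigr).
\]
In both products the first non-zero coordinate has the same position and the same sign as in $v$. This proves (D2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\epsilon(t)=1$ for $t\in B$ and $\epsilon(t)=-1$ otherwise. For $\zeta\in O$ put
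\begin{equation}\label{eq:phi}
\varphi(\zeta)=\sum_{t\in(0,1)}\epsilon(t)\,t\,\operatorname*{Res}_{\theta=-1/t}\zeta .
\end{equation}
Only finitely many terms are non-zero, and $\varphi$ is linear. For $f_t=1/(1+t\theta)$ we have $\varphi(f_t)=\epsilon(t)$.

With $E_{ij}$ denoting the matrix units, define $\lambda$ in $\widetilde R$, and hence in $R_\varphi$, by
\[
\begin{aligned}
\lambda(\oplus)&=1+\theta E_{22}, &\lambda(\cx)&=1+E_{12}, &\lambda(\cy)&=1+E_{23},\\
\lambda(\ominus)&=1-\theta E_{22}, &\lambda(\bar\cx)&=1-E_{12}, &\lambda(\bar\cy)&=1-E_{23}.
\end{aligned}
\]

We first check that $\verd_\lambda$ is Borel. The construction of $\ell_s(M)$ uses only (D1), so it can be carried out in $\widetilde R$ before passing to the quotient. Fix a coloured graph. By Cramer's rule over the field $\RR(\theta)$, the entries $\rho,\alpha,\beta,\zeta$ of $\ell_s(M)$ are quotients of fixed polynomials, with rational coefficients, in $\theta$ and the transition probabilities. The denominators do not vanish at $\theta=0$. The signs of $\rho-1$, $\alpha$ and $\beta$ in $O$ are therefore given by semi-algebraic conditions on the probabilities. The real poles of $\zeta$ are bounded in number, and they and their residues depend semi-algebraically on the probabilities. Since $B$ is Borel, \eqref{eq:phi} shows that $\varphi(\zeta)$ is a Borel function of the probabilities. So $\verd_\lambda$ is Borel.

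By Lemma~\ref{lem:rphi} and Theorem~\ref{th:algebra}, $\verd_\lambda$ is the verdict of a positional objective $W_B$.

To prove (a), put $Q=1+t\theta E_{22}$. The gadget is designed so that
\[
(1+t)-t\lambda(\ominus)=Q=(1-t)+t\lambda(\oplus).
\]
The equations $\Lambda h=h$ in the states $s_2,s_3$ of $G_t(c,c')$ give $h(s_2)=Q\lambda(c')h(\text{exit})$. Consequently
\begin{equation}\label{eq:gadget}
(\Lambda h-h)(s_1)=\frac{Q}{1+t}\Bigl(Q^{-1}\lambda(c)Q\,\lambda(c')\,h(\text{exit})-h(s_1)\Bigr).
\end{equation}
Moreover $Q^{-1}(1\pm E_{23})Q=1\pm f_tE_{23}$. Apply \eqref{eq:gadget} with $h=h_{s_0}$ to both gadgets of $M_t^\pm$. For the second gadget the left-hand side is $0$, and for the first it is $\ell_{s_0}(M_t^\pm)-1$. Hence
\[
\ell_{s_0}(M_t^\pm)-1=\frac{Q}{1+t}\,(\Pi^\pm-1),
\]
where
\[
\Pi^\pm=(1\pm f_tE_{23})(1-E_{12})(1\mp f_tE_{23})(1+E_{12})=1\pm f_tE_{13}.
\]
In $R_\varphi$ we have $\Pi^\pm-1=(0,0,0,\pm\epsilon(t))$. Thus $M_t^+\in\verd_\lambda$ exactly when $t\in B$, and $M_t^-\in\verd_\lambda$ exactly when $t\notin B$. These chains are the only recurrent classes of the two strategies, so (a) holds.

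For (b), reduce the first coordinate modulo $\theta^2$. This is an algebra homomorphism. By \eqref{eq:excursion} with $h=1$, the first coordinate of $\ell_s(M)-1$ equals $\kappa\theta$ modulo $\theta^2$, where $\kappa$ is a positive multiple of the frequency of $\oplus$ minus the frequency of $\ominus$. If $\kappa\ne0$, its sign decides the verdict.

For (c), note that $\rho,\alpha,\beta,\zeta$ do not depend on $B$. If the transition probabilities are algebraic then so are the poles of $\zeta$, and \eqref{eq:phi} involves $\epsilon(t)$ only for algebraic $t$.
\end{proof}

\section{Optimal but nowhere stable strategies}
\label{sec:consequences}

\begin{corollary}\label{cor}
The following statements hold over an alphabet of six colours.
\begin{enumerate}[(1)]
\item There is a positional objective for which no deterministic memoryless strategy of Max is optimal in $\arn_t$ throughout an open interval of values of $t$. In particular there are no Blackwell optimal strategies.
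\item There are two positional objectives that have the same values and the same optimal deterministic memoryless strategies in all arenas with rational probabilities, but require opposite choices in $\arn_t$ for every transcendental $t$.
\item Let $Y$ be a Polish space, for instance $\RR^{\mathbb N}$, and let $H\subseteq Y\times C^\omega$ be Borel. Then some positional objective is not equivalent to any of the sets $H_y=\{x:(y,x)\in H\}$.
\item For every countable ordinal $\xi\ge1$, some positional objective is not equivalent to any $\mathbf\Sigma^0_\xi$ subset of $C^\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1) take $B=\mathbb Q\cap(0,1)$. For (2) compare $B=\emptyset$ with the set of transcendental numbers in $(0,1)$, and use parts (a) and (c) of Theorem~\ref{th:main}.

For (3), consider the pairs $(y,t)$ such that $H_y$ has probability $1$ in $M_t^+$ started from $s_0$. They form a Borel set~\cite[Theorem~17.25]{kechris}, so its sections for fixed $y$ all lie in one level of the Borel hierarchy. Take a Borel set $B\subseteq(0,1)$ outside this level. If $W_B$ were equivalent to $H_y$, the section at $y$ would be $B$. Statement (4) follows by taking for $H$ a universal $\mathbf\Sigma^0_\xi$ set~\cite[Theorem~22.3]{kechris}.
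\end{proof}

To see how such irregularity is compatible with positional determinacy, give the two gadgets of $M_t^+$ separate parameters $t$ and $t'$. In the computation above, the first two coordinates of $\Pi^+-1$ are still $0$, and the third becomes $f_t-f_{t'}$. So Max wins if $t<t'$ and loses if $t>t'$, whatever $B$ is. Along each horizontal or vertical line in the square of parameters the winner changes exactly once. The set $B$ only determines the winner on the diagonal, and each of these lines meets the diagonal in a single point.

Memoryless optimality constrains what happens when the behaviour in one state is varied, and such a variation leaves the diagonal at once. With commuting discount factors, the determinant in Theorem~\ref{th:commutative} links the points of the diagonal to one another, so that the winner changes only finitely often along it. Theorem~\ref{th:main} shows that positional determinacy alone imposes no restriction on this diagonal beyond Borel measurability.

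\end{document}
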